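# Gaussian Two-Way Wiretap Channel with an Unknown Eavesdropper: Secret-Key Capacity and High-Power Secrecy Sum Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the real multi-antenna Gaussian two-way wiretap channel (TW-WC) with independent noises when the users do not know the eavesdropper's channel. The eavesdropper has $k$ antennas and may choose her gain matrix anew at every channel use, based on what she has seen. Either her gain has bounded spectral norm, or it is unrestricted and she is noiseless. With public discussion, we determine the secret-key capacity $C_{\rm K}$ for all powers and gains. Without public discussion, we show that adaptive codes achieve the strongly secret rate $C_{\rm K}-\epsilon$ under one-sided, individual, or joint secrecy, provided each user stays below its link capacity by a margin that depends only on $\epsilon$ and the number of antennas. This determines the joint-secrecy sum capacity up to a vanishing term as both powers grow at a fixed ratio. It does the same for the one-sided secrecy capacity, unless the rank of the unprotected link equals $k$. For equal single-antenna links and a noiseless single-antenna eavesdropper, we also prove that non-adaptive codes lose at least one bit of joint-secrecy sum rate at high power.

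**Index Terms.** Two-way wiretap channel, unknown eavesdropper, strong secrecy, adaptive coding, secret-key capacity.

## I. Introduction

Shannon [1] asked whether the users of a two-way channel gain by adapting their inputs to past outputs. For the Gaussian channel, Han [2] showed that they do not: each direction behaves as a separate link.

Under a secrecy constraint [3], interaction has a further use. Maurer [4] and Ahlswede and Csiszár [5] showed that, with public discussion, a key can be distilled from the *received* signal. This achieves the secret-key capacity of a one-way channel with conditionally independent outputs. The multi-antenna Gaussian case is treated in [6].

The TW-WC was introduced by Tekin and Yener [7], who used non-adaptive codes. El Gamal *et al.* [8] added key exchange. Pierrot and Bloch [9] established strong secrecy and observed that the jamming signals form a source from which further key can be distilled. He and Yener [10] gave a Gaussian outer bound whose gap to the inner bound depends on the channel gains. Chen and Hayashi [11] studied strong one-sided secrecy, in which only User 1's message is protected. Their non-adaptive and key-exchange inner bounds have the same maximum sum rate. The sequel [12] separates the two code classes operationally on a family of binary channels.

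All of these works assume that the law of the eavesdropper's channel is known. He and Yener dropped this assumption and obtained secure degrees of freedom for one-way [13] and two-way [14] Gaussian channels. They also considered an eavesdropper who controls her channel [15]. Schaefer and Loyka [16] treated the one-way compound channel under spectral-norm and rank constraints. For the Gaussian TW-WC with an unknown eavesdropper, we know of no earlier characterization that is exact or has a vanishing gap.

In this paper, we give such characterizations for independent noises and an eavesdropper restricted only in her number of antennas and, optionally, her spectral norm. There are three results.

1. For single-antenna users and a noiseless single-antenna eavesdropper, we bound the joint-secrecy sum rate of every non-adaptive code (Theorem 1). The bound also applies to the secret rates of the key-exchange regions of [8], [11], for all auxiliary distributions.
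2. With public discussion, the secret-key capacity equals the value $C_{\rm K}$ of an explicit concave program, at all powers (Theorem 2).
3. Without public discussion, $C_{\rm K}$ bounds the secret rate. It is achievable to within $\epsilon$ when both users keep a fixed margin below their link capacities (Theorem 3). Hence the high-power joint-secrecy sum capacity is $C_{\rm K}-o(1)$. For equal links, this is one bit above the bound of Theorem 1.

Theorem 2 uses the key distillation of [4], [5] and a converse of dependence-balance type (see [17]). The two match because, against this scheme, the worst eavesdropper listens to individual eigenmodes and never to a superposition of the two users. For Theorem 3, we embed the messages and the discussion inside the Gaussian probing signals, so that their law is essentially unchanged. Fixing a syndrome by shared randomness, which this construction uses, is familiar from [18].

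Section II gives the model and preliminary lemmas. Sections III and IV treat non-adaptive and adaptive coding. Section V compares the results, and Section VI concludes. The appendices prove the preliminary lemmas.

## II. Channel Model and Preliminaries

### A. Formulation

Logarithms are natural unless a base is shown, and integer roundings of lengths are suppressed. User $i$ has input $X_i\in\mathbb R^{m_i}$ and output $Y_i$, where

$$Y_2=H_1X_1+H_2'X_2+\tilde N_2,\qquad Y_1=H_2X_2+H_1'X_1+\tilde N_1 .$$

These matrices are fixed and known, and $H_i$ has rank $r_i\ge1$. All noises are independent standard Gaussian and independent over time. The time average of $\mathbb E\|X_i\|^2$ is at most $P_i$, where $P_i>0$.

Put $m=m_1+m_2$ and $X=(X_1,X_2)$. Fix $1\le k\le m$ and $\gamma\in(0,\infty]$. At time $\ell$, the eavesdropper (Eve) chooses a $k\times m$ matrix $G_\ell$ and observes

$$Z_\ell=\begin{cases}G_\ell X_\ell+\tilde N_{0,\ell},\quad \|G_\ell\|\le\gamma, &\text{if }\gamma<\infty,\\ G_\ell X_\ell, &\text{if }\gamma=\infty.\end{cases}$$

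Here $\|\cdot\|$ is the spectral norm. Eve knows the code. Her *view* $\mathsf E$ consists of her private randomness, her observations, and any public messages. A *strategy* chooses each $G_\ell$ as a function of her view so far. We write $Z_G$ for a single observation with gain $G$.

The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$. The users have independent private randomness and no prior key. An *adaptive* encoder may use its past outputs, whereas a *non-adaptive* encoder may not. A rate pair is achievable if the error probability vanishes and the leakage below vanishes uniformly over Eve's strategies.

| Criterion | Leakage | Secret rate $R_{\rm sec}$ |
|---|---|---|
| One-sided | $I(M_1;\mathsf E)$ | $R_1$ |
| Individual | $\max_i I(M_i;\mathsf E)$ | $\max\{R_1,R_2\}$ |
| Joint | $I(M_1,M_2;\mathsf E)$ | $R_1+R_2$ |

In *key agreement with public discussion*, the users may also exchange arbitrary public messages between channel uses. They must agree, with vanishing error probability, on a key $K\in\mathcal K$ such that $\log|\mathcal K|-H(K\mid\mathsf E)\to0$ uniformly over strategies. The secret-key capacity is the supremum of the achievable key rates.

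Each user can subtract its own signal. Singular value decompositions of $H_1,H_2$ then reduce the links to $m$ scalar *modes*

$$W_j=h_jU_j+N_j,\qquad h_j\ge0,\quad j=1,\dots,m.$$

The vector $U=(U_j)$ is an orthogonal transform of $X$, so Eve's set of gains is unchanged. Let $J_i$ be the set of modes on which User $i$ transmits. For $j\in J_i$, the other user observes $W_j$.

An *allocation* is a vector $p\ge0$ with $\sum_{j\in J_i}p_j\le P_i$. Define

$$c_j(x)=\tfrac12\log(1+h_j^2x),\qquad d_j(x)=\tfrac12\log\Bigl(1+\frac{h_j^2x}{1+\gamma^2x}\Bigr),$$

with $d_j=0$ if $\gamma=\infty$. Further define

$$\Lambda(p)=\max_{|S|=k}\sum_{j\in S}\bigl[c_j(p_j)-d_j(p_j)\bigr],$$

$$f(p)=\sum_jc_j(p_j)-\Lambda(p)=\min_{|S|=k}\Bigl[\sum_{j\notin S}c_j(p_j)+\sum_{j\in S}d_j(p_j)\Bigr],$$

$$C_i=\max_p\sum_{j\in J_i}c_j(p_j),\qquad C_{\rm K}=\max_pf(p).\tag{1}$$

The function $f$ is concave and nondecreasing, and $C_i$ is the ordinary capacity of User $i$'s link.

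### B. Preliminaries

We use three published results.

- **Submodularity** [19]. For independent random vectors $A,B,C$ for which the entropies are finite, $h(A+B+C)+h(B)\le h(A+B)+h(B+C)$.
- **Conditional entropy power inequality** [20]. If $A,B\in\mathbb R^n$ are independent given $V$, then $e^{2h(A+B|V)/n}\ge e^{2h(A|V)/n}+e^{2h(B|V)/n}$.
- **Strong extractors** [21, Theorem 6.17]. For $0\le\mu\le b$ and $\epsilon\in(0,1)$, there is a function of a $b$-bit input and a seed of at most $\log_2b+2\log_2(1/\epsilon)+O(1)$ bits, with at least $\mu-2\log_2(1/\epsilon)-O(1)$ output bits, that has the following property. If all input probabilities are at most $2^{-\mu}$ and the seed is uniform and independent, then output and seed are jointly within total variation $\epsilon$ of uniform.

*Gaussian probing* with allocation $p$ means that the inputs $U_j\sim\mathcal N(0,p_j)$ are independent over modes and time, and independent of Eve's prior view.

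**Lemma 1 (Worst eavesdropper).** Under Gaussian probing, $I(W;Z_G)\le\Lambda(p)$ for every admissible $G$.

**Lemma 2 (Reconciliation).** Let $(\Theta_\ell,O_\ell)$ be i.i.d., where $\Theta_\ell$ is a bit string of fixed length, and let $\rho>H(\Theta\mid O)$. There is a surjective $\mathbb F_2$-linear map $\sigma$ with at most $e^{n\rho}$ values such that $\Theta^n$ can be recovered from $(\sigma(\Theta^n),O^n)$ with exponentially small error probability.

We call $\sigma(\Theta^n)$ a *syndrome*.

**Lemma 3 (Extraction against an adaptive eavesdropper).** Consider $n$ uses of Gaussian probing. Let $\Xi_\ell$ be a fixed finite-valued function of the inputs and legitimate outputs at time $\ell$. Let $F$ be a function of the inputs and legitimate outputs of the whole block, with at most $e^{n\rho}$ values. Suppose that $\delta>0$ and

$$0<\kappa<\inf_GH(\Xi\mid Z_G)-\rho .$$

Then there is a function $K$ of $\Xi^n$ and of a fresh seed of rate at most $\delta$, drawn after the block, with the following property. The rate of $K$ is $\kappa$, and $K$ is exponentially close in total variation to being uniform and independent of $(\mathsf E,F,\text{seed})$. The function and the exponent do not depend on Eve's strategy.

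For the last lemma, consider one mode with $U\sim\mathcal N(0,p)$, and put $s=h^2p$ and $c=\frac12\log(1+s)$. Split the real line into $q$ intervals that are equiprobable for $U$. The *digit* $L$ is the index of the interval containing $U$.

**Lemma 4 (Quantizers and digits).** Let $0<\tau\le1/4$.

(a) There is a finite-valued function $\widehat W$ of $W$ with $I(U;\widehat W)\ge c-\tau$ and $H(\widehat W\mid U)\le\log(1/\tau)+1.7$.

(b) If $q$ is the largest power of two not exceeding $1+\tau\sqrt s$, then $\log q\ge c-\log(2/\tau)$ and $H(L\mid W)\le\tau\log(1/\tau)+2.1\tau$.

(c) Fix $\beta>0$, and let $q$ be the smallest power of two not less than $s^{1/2+2\beta}$. As $s\to\infty$, $I(L;W)=c-o(1)$ and $H(L\mid W)=2\beta\log s+O(1)$.

The four lemmas are proved in Appendices A–D.

## III. Non-Adaptive Coding

In this section, $m_1=m_2=k=1$, $h_1=h_2=1$, and $\gamma=\infty$. Thus $W_i=X_i+N_i$. We assume $P:=\min\{P_1,P_2\}\ge16$ and define

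$$B_{\rm N}=-\log\bigl(P_1^{-1/2}+P_2^{-1/2}\bigr)+4P^{-1/4}.$$

### A. A multi-letter bound

**Lemma 5.** Let $(V_1,X_1^n)$ and $(V_2,X_2^n)$ be independent of each other and of the noises, with $\mathbb E\|X_i^n\|^2\le nP_i$. Put $g=P^{-3/8}$. For at least one of the constant gains $G=(1,g)$ and $G=(g,1)$,

$$\frac1n\Bigl[I(V_1;W_1^n)+I(V_2;W_2^n)-I(V_1,V_2;Z_G^n)\Bigr]\le B_{\rm N}.\tag{2}$$

*Proof.* Let $R$ be the smaller of the two left-hand sides. We drop the superscript $n$ and write $V=(V_1,V_2)$, and similarly for other pairs. Put $u=P^{-1/4}\le1/2$, so that $g^2=u^3$. With fresh standard Gaussian noises, define

$$Z=X_1+gX_2+\sqrt u\,N_0,\qquad Q_i=X_i+u^{-1/2}N_i',\qquad \tilde V_i=(V_i,Q_i).$$

Data processing gives $nR\le I(V;W)-I(V;Z)$.

*Step 1: Adding coarse descriptions.* We have

$$I(Q;Z\mid V)-I(Q;W\mid V)\le I(Q;X\mid W,V)\le h(Q-W)-h(Q\mid X)=n\log(1+u).$$

Therefore

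$$nR\le\bigl[h(W_1)+h(W_2)-h(Z)\bigr]+\bigl[h(Z\mid\tilde V)-h(W_1\mid\tilde V_1)-h(W_2\mid\tilde V_2)\bigr]+nu.\tag{3}$$

*Step 2: The first bracket.* Since $g^2\le u$, we have $h(Z)\ge h(X_1+gW_2)$. Submodularity for $X_1,gW_2,N_1$ gives

$$h(W_1)+h(gW_2)\le h(X_1+gW_2+N_1)+h(gW_2)\le h(Z)+h(gW_2+N_1).$$

Subtracting $n\log g$ from both sides shows that the first bracket is at most

$$h(W_2+N_1/g)\le\tfrac n2\log\bigl(2\pi e(P_2+1+u^{-3})\bigr)\le\tfrac n2\log\bigl(2\pi e(1+2u)P_2\bigr).$$

*Step 3: The second bracket.* Define $w_i>0$ by

$$h(X_i+\sqrt u\,N_0\mid\tilde V_i)=\tfrac n2\log\bigl(2\pi e(1-u)w_i\bigr).$$

The entropy power inequality gives

$$h(W_i\mid\tilde V_i)\ge\tfrac n2\log\bigl(2\pi e(1-u)(1+w_i)\bigr).$$

Because $X_1$ and $X_2$ are independent given $\tilde V$,

$$I(X_2;Z\mid\tilde V)\le I(X_2;Z\mid\tilde V,X_1)\le h\bigl(g(X_2-Q_2)+\sqrt u\,N_0\bigr)-h(\sqrt u\,N_0)=\tfrac n2\log(1+u).$$

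Hence $h(Z\mid\tilde V)\le\frac n2\log(2\pi e(1-u)w_1)+nu/2$.

*Step 4: Combining the two gains.* Substituting in (3), and using $\frac12\log\frac{1+2u}{1-u}\le2u$, we obtain

$$e^{R-4u}P_2^{-1/2}\le\sqrt{\frac{w_1}{(1+w_1)(1+w_2)}} .$$

The gain $(g,1)$ gives the same inequality with the indices exchanged and with the same $w_1,w_2$. By Cauchy–Schwarz, $\sqrt{w_1}+\sqrt{w_2}\le\sqrt{(1+w_1)(1+w_2)}$. Adding the two inequalities therefore gives $e^{R-4u}(P_1^{-1/2}+P_2^{-1/2})\le1$. ∎

### B. Outer bound

**Theorem 1.** In the setting of this section, every pair achievable by non-adaptive codes under joint secrecy satisfies $R_1+R_2\le B_{\rm N}$.

*Proof.* In a non-adaptive code, the receiver's own message, randomness, and input are independent of $(M_i,W_i^n)$. Fano's inequality gives $nR_i\le I(M_i;W_i^n)+o(n)$. Apply Lemma 5 with $V_i=M_i$ and use the secrecy constraint. ∎

**Remark 1.** The regions of [11] constrain $R_1$ by the single-letter expression in (2). The key-exchange region of [8] constrains $R_1+R_2$ by it. Time sharing among product distributions is covered by the multi-letter form of Lemma 5. Hence these rates also cannot exceed $B_{\rm N}$ when one input distribution must serve against both gains.

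## IV. Adaptive Coding

We return to the general model. Construction I uses a public channel. Construction II removes it.

### A. Code construction I: with public discussion

Fix an allocation $p$, finite quantizers $\widehat W_j$, and $\delta>0$.

*Probing:* The users perform Gaussian probing for $n$ channel uses.

*Reconciliation:* For each mode $j$, its receiver publishes a syndrome of $\widehat W_j^n$ of rate at most $H(\widehat W_j\mid U_j)+\delta$. Its transmitter recovers $\widehat W_j^n$ using $U_j^n$.

*Extraction:* User 2 publishes a seed. Both users compute the key of Lemma 3, with $\Xi=\widehat W=(\widehat W_j)$ and with $F$ the list of syndromes.

### B. Exponential evaluation for code construction I

**Lemma 6.** Every positive key rate below $C_{\rm K}$ is achieved by construction I with $O(n)$ public bits. The disagreement probability and the total variation distance from an ideal key are exponentially small, uniformly over Eve's strategies.

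*Proof.* Lemma 1 and the independence of the modes give

$$H(\widehat W\mid Z_G)\ge\sum_jH(\widehat W_j)-\Lambda(p).\tag{4}$$

By Lemmas 2 and 3, the stated bounds hold at every positive rate below $\sum_jI(U_j;\widehat W_j)-\Lambda(p)-m\delta$. With the quantizers of Lemma 4(a), this is at least $f(p)-m\tau-m\delta$. Choose $p$ optimal and $\tau,\delta$ small. ∎

We pass from total variation to information by the usual continuity of conditional entropy. If the law of $(M,\mathsf E)$ is within $\theta\le1/2$ of a law under which $M$ is uniform on $\mathcal M$ and independent of $\mathsf E$, then

$$\log|\mathcal M|-H(M\mid\mathsf E)\le2\theta\log|\mathcal M|+2h_{\rm b}(\theta),\tag{5}$$

where $h_{\rm b}$ is the binary entropy. For continuous $\mathsf E$, this follows by taking finite quantizations of $\mathsf E$.

**Theorem 2.** For all $H_1,H_2,P_1,P_2,k,\gamma$ as in Section II, the secret-key capacity with public discussion is $C_{\rm K}$.

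*Proof.* Achievability follows from Lemma 6 and (5).

For the converse, fix a protocol with $n$ channel uses. Let $p_{j,\ell}=\mathbb EU_{j,\ell}^2$, and let $p_j$ be its time average. These numbers do not depend on Eve's strategy, because she does not transmit. Choose $S$ attaining the minimum in $f(p)$. Let Eve always observe $(\gamma U_j+N_{0,j})_{j\in S}$, or $(U_j)_{j\in S}$ if $\gamma=\infty$.

Let $\mathsf A,\mathsf B$ denote everything currently known to Users 1 and 2. Initially $I(\mathsf A;\mathsf B\mid\mathsf E)=0$.

*Step 1: Eve's observations.* Suppose that $O$ is generated from $\mathsf A$ and fresh noise. Then

$$I(\mathsf A;\mathsf B\mid\mathsf E,O)\le I(\mathsf A,O;\mathsf B\mid\mathsf E)=I(\mathsf A;\mathsf B\mid\mathsf E),$$

and the same holds with the users exchanged. Each public message and each coordinate of $Z_\ell$ has this form. Thus none of them increases the conditional mutual information.

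*Step 2: The users' observations.* Let $\mathsf E$ now include $Z_\ell$, and let $W^{(i)}=(W_{j,\ell})_{j\in J_i}$. Delivering these outputs increases the conditional mutual information by

$$I(\mathsf A;W^{(1)}\mid\mathsf B,\mathsf E)+I(W^{(2)};\mathsf B,W^{(1)}\mid\mathsf A,\mathsf E)\le\sum_j\bigl[h(W_{j,\ell}\mid Z_\ell)-h(N_j)\bigr].$$

For $j\notin S$, the summand is at most $c_j(p_{j,\ell})$. For $j\in S$, the best linear estimate of $U_{j,\ell}$ from $Z_\ell$ has mean squared error at most $p_{j,\ell}/(1+\gamma^2p_{j,\ell})$, which is zero if $\gamma=\infty$. The summand is then at most $d_j(p_{j,\ell})$.

*Step 3: Summation.* By concavity, the final views satisfy

$$I(\mathsf A;\mathsf B\mid\mathsf E)\le nf(p)\le nC_{\rm K}.$$

Consequently, every finite-valued $K$ satisfies

$$H(K\mid\mathsf E)\le nC_{\rm K}+H(K\mid\mathsf A)+H(K\mid\mathsf B).\tag{6}$$

Fano's inequality completes the proof. ∎

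### C. Code construction II: without public discussion

Suppose that a user draws a uniform digit $L_j$ and then draws $U_j$ from the Gaussian law conditioned on the corresponding interval. The result is exactly Gaussian probing. We use the digits to carry data while keeping them uniform.

Fix an allocation $p$, powers of two $q_j$, and finite quantizers $\widehat W_j$. Put $L=(L_j)$, $\Xi=(L,\widehat W)$, and

$$a_i=\sum_{j\in J_i}H(L_j\mid W_j),\qquad b_i=\sum_{j\notin J_i}H(\widehat W_j\mid U_j).$$

Assume that $C_{\rm K}>0$ and that the nonnegative rates $R_1,R_2$ satisfy

$$R_i<\sum_{j\in J_i}I(L_j;W_j)-b_i\qquad(i=1,2),\tag{7}$$

$$R_{\rm sec}<\inf_GH(\Xi\mid Z_G)-a_1-a_2-b_1-b_2.\tag{8}$$

Choose $\delta>0$ such that all three inequalities have slack greater than $6\delta$, and put

$$\kappa=R_{\rm sec}+a_1+a_2+b_1+b_2+6\delta .$$

The code has $T$ rounds of $n$ channel uses each.

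*Digit format:* In one round, the digits of User $i$ form a bit string. Lemma 2 gives a syndrome map for this string, of rate at most $a_i+\delta$, with the received modes as side information. Extend it to an invertible linear map $\Pi_i$. Divide the output of $\Pi_i$ into four fields:

- the syndrome field;
- a message field of rate $R_i$;
- a side field of rate $b_i+2\delta$;
- a filler field containing the remaining bits.

The fields fit because of (7).

*Keys and side data:* After round $t$, User 2 draws a seed. The key $K^t$, of rate $\kappa$, is extracted from this round's $\Xi^n$ by Lemma 3 with $F$ constant. This is possible because of (8). The side data $S_i^t$ of User $i$ is a syndrome, of rate at most $b_i+\delta$, of the quantized outputs that this user received in round $t$. User 2's side data also contains the seed. Write $S^t=(S_1^t,S_2^t)$.

*Initialization:* The users obtain two keys $K^{-1},K^0$, of length $n\kappa$ each, from construction I. They send its public messages over the two links with ordinary channel codes. This takes $O(n)$ channel uses, with a constant independent of $T$. Set $S^0=0$.

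*Encoding:* In round $t$, the key $K^{t-2}$ is cut into segments. User $i$ fills the fields as follows.

1. The syndrome field is set equal to a key segment.
2. The side field is $S_i^{t-1}$ added modulo two to a key segment.
3. The message field is the $t$-th part of $M_i$, added to a key segment if $M_i$ is protected.
4. The filler field consists of fresh uniform bits.

All segments are disjoint, with one exception: under individual secrecy, the two message fields use prefixes of one common segment. The key rate $\kappa$ suffices in every case. The user applies $\Pi_i^{-1}$ to obtain the digits, draws the inputs conditionally on them, and transmits.

*Decoding:* The receiver knows the syndrome field in advance. It decodes the digits, applies $\Pi_i$, and removes the key segments. This yields the message part and $S_i^{t-1}$. From $S_i^{t-1}$ and its own earlier inputs, it recovers the quantized outputs that the other user received in round $t-1$. Both users therefore know $K^{t-1}$ before round $t+1$, where it is needed.

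### D. Exponential evaluation for code construction II

**Lemma 7.** Suppose that $C_{\rm K}>0$ and that (7) and (8) hold. For fixed $T$, the error probability and the leakage of construction II decrease exponentially in $n$, uniformly over Eve's strategies. The pair $(R_1,R_2)$ is achievable.

*Proof.* Let $M$ be the message, or pair of messages, whose leakage is being evaluated. Under individual secrecy, we run the argument once for each message. We first study the ideal process, in which true values replace all decoded values.

*Step 1: An invariant.* Let $\mathsf E^t$ be Eve's view after round $t$. The states

$$\Omega^t=(M,\mathsf E^t,K^{t-1},K^t,S^t)$$

form a Markov chain. Call a law of $\Omega^t$ *perfect* if it has the following properties:

(i) $M$ is uniform and independent of $\mathsf E^t$;

(ii) $K^t$ is uniform and independent of $(M,\mathsf E^t)$;

(iii) $K^{t-1}$ is uniform and independent of $(M,\mathsf E^t,K^t,S^t)$.

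The key $K^t$ is allowed to depend on $S^t$, since $S^t$ is encrypted with the older key.

Let $\theta_t$ be the total variation distance of the law of $\Omega^t$ from the set of perfect laws. During initialization, Eve can simulate her observations of the channel codes from the public messages. Lemma 6 therefore shows that $\theta_0$ is exponentially small.

*Step 2: One round.* Suppose that $\Omega^t$ has a perfect law. In round $t+1$, each field is masked by its own segment of $K^{t-1}$, by fresh filler bits, or by a fresh uniform message part that does not belong to $M$. By (iii), the fields are jointly uniform and independent of $(M,\mathsf E^t,K^t)$.

Thus round $t+1$ is Gaussian probing, independent of $(M,\mathsf E^t,K^t)$. Eve's gains depend on the earlier rounds only through $\mathsf E^t$. By (i) and (ii), the pair $(M,K^t)$ is therefore uniform and independent of the triple $(\mathsf E^{t+1},K^{t+1},S^{t+1})$. This gives (i) and (iii) at time $t+1$.

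By Lemma 3, the law of this triple can be changed by an exponentially small amount $\epsilon_n$ so that $K^{t+1}$ becomes uniform and independent of $\mathsf E^{t+1}$. Keeping $(M,K^t)$ independent of the modified triple gives a perfect law. Since Markov kernels do not increase total variation,

$$\theta_{t+1}\le\theta_t+\epsilon_n.$$

*Step 3: The actual code.* Couple the actual and ideal processes until the first decoding error, as in [11]. In the ideal process, the inputs and legitimate outputs of round $t+1$ are within $\theta_t$ of Gaussian probing. By Lemma 2, the probability that a syndrome of that round is decoded incorrectly is exponentially small. The same holds for errors during initialization.

Hence the two processes agree, and all messages are decoded, except with exponentially small probability. The actual law of $(M,\mathsf E^T)$ is thus exponentially close to one satisfying (i). Inequality (5) gives the leakage bound.

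*Step 4: Power and rate.* Conditioned on any digit, $\mathbb EU_j^2\le q_jp_j$. The actual digits are exponentially close to uniform, so the average power is at most $P_i+o(1)$. Appending $o(n)$ silent uses restores the power constraints. The rates are $R_iT/(T+O(1))$. Letting $n\to\infty$ and then $T\to\infty$ proves achievability. ∎

### E. Secrecy capacity

**Theorem 3.** Consider the channel of Section II without public discussion, under any of the three secrecy criteria.

(a) Every achievable pair satisfies

$$R_1\le C_1,\qquad R_2\le C_2,\qquad R_{\rm sec}\le C_{\rm K}.$$

(b) For every $\tau\in(0,1/4]$, adaptive codes achieve every nonnegative pair satisfying

$$R_i\le C_i-3m\log\frac1\tau\quad(i=1,2),\qquad R_{\rm sec}\le C_{\rm K}-4m\tau\log\frac1\tau.\tag{9}$$

*Proof.* In (a), the first two inequalities are the cut-set bounds. For the third, apply (6) and Fano's inequality with $K$ equal to $M_1$, $M_2$, or $(M_1,M_2)$, as the criterion requires.

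For (b), note that (9) forces $C_{\rm K}>0$. Let $p^*$ attain $C_{\rm K}$, and let $p^\circ$ attain both $C_1$ and $C_2$. Use the allocation $p=(1-\tau)p^*+\tau p^\circ$, with the quantizers and digits of Lemma 4(a) and (b).

For $\lambda\in(0,1]$, we have $c_j(\lambda x)\ge c_j(x)+\frac12\log\lambda$, and likewise for $d_j$. Therefore

$$f(p)\ge C_{\rm K}-m\tau,\qquad c_j(p_j)\ge c_j(p_j^\circ)-\tfrac12\log(1/\tau).$$

*Step 1: Condition (7).* Lemma 4(b) gives $H(L_j\mid W_j)<0.88$. Since $\log(1/\tau)\ge\log4$,

$$I(L_j;W_j)\ge c_j(p_j^\circ)-\tfrac32\log(1/\tau)-\log2-0.88>c_j(p_j^\circ)-3\log(1/\tau).$$

Also $H(\widehat W_j\mid U_j)<3\log(1/\tau)$. Each mode appears exactly once on the right-hand side of (7), which therefore exceeds $C_i-3m\log(1/\tau)$.

*Step 2: Condition (8).* By (4), the right-hand side of (8) is at least

$$\sum_j\bigl[I(U_j;\widehat W_j)-H(L_j\mid W_j)\bigr]-\Lambda(p)\ge C_{\rm K}-m\tau\bigl(\log(1/\tau)+4.1\bigr).$$

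This exceeds $C_{\rm K}-4m\tau\log(1/\tau)$, because $3\log4>4.1$. Lemma 7 completes the proof. ∎

The constants in (9) do not depend on the powers, the link gains, $k$, or $\gamma$.

**Corollary 1.** Fix $H_1,H_2,k,\gamma$ and the ratio $P_1/P_2$, and let $P=\min\{P_1,P_2\}\to\infty$. Without public discussion, the following statements hold.

(a) The joint-secrecy sum capacity is $C_{\rm K}-O(P^{-\alpha})$ for some $\alpha>0$.

(b) If $r_2<k$, the largest rate $R_1$ under one-sided secrecy is $C_{\rm K}-o(1)$. A rate $R_1=C_{\rm K}-o(1)$ is achievable together with $R_2=C_2-\omega(P)$, for any $\omega(P)\le C_2$ tending to infinity.

(c) If $r_2>k$, the pair $(C_1-o(1),C_2-o(1))$ is achievable under one-sided secrecy.

*Proof.* The functions $d_j$ are bounded, so

$$C_i=\frac{r_i}2\log P+O(1),\qquad C_{\rm K}\le\frac{(r_1+r_2-k)^+}2\log P+O(1).$$

In (a) and (b), we may assume $C_{\rm K}>0$, since otherwise no secret rate has to be sent. Then $C_{\rm K}$ is bounded away from zero as $P$ grows.

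(a) Take $\tau=P^{-1/(24m)}$. Each margin in (9) is $\frac18\log P$. Each of $C_1$, $C_2$, and $C_1+C_2-C_{\rm K}$ is at least $\frac12\log P-O(1)$. For large $P$, the sum rate $C_{\rm K}-4m\tau\log(1/\tau)$ can therefore be split in accordance with (9).

(b) Here $C_1-C_{\rm K}\ge\frac12\log P-O(1)$. Use (9) with $3m\log(1/\tau)=\min\{\omega(P),\frac18\log P\}$.

(c) Apply Lemma 7 with the allocation $p^\circ$ and constant quantizers, so that $b_1=b_2=0$. On the nonzero modes, use the digits of Lemma 4(c) with $\beta=1/(8m)$. On the other modes, put $q_j=1$. The right-hand side of (7) is then $C_i-o(1)$. Moreover,

$$H(L\mid Z_G)\ge I(L;W\mid Z_G)\ge I(L;W)-\Lambda(p^\circ).$$

We have $\Lambda(p^\circ)\le\frac k2\log P+O(1)$ and $a_1+a_2\le\frac14\log P+O(1)$. Hence the right-hand side of (8) is at least $C_1+\frac14\log P-O(1)$, which exceeds $C_1$ for large $P$. ∎

## V. Comparisons among Secrecy Rates

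### A. Weak and strong secrecy

The converses in Theorems 2 and 3 use only constant gains and leakage $o(n)$. The direct parts give strong secrecy against every adaptive strategy. Thus the secret-key capacity, and the high-power values in Corollary 1, are the same for weak and strong secrecy. They are also the same whether Eve's unknown channel is fixed or steered at every use.

### B. Non-adaptive coding, key exchange, and capacity

In the setting of Section III, formula (1) gives $C_{\rm K}=\frac12\log(1+\min\{P_1,P_2\})$. By Theorem 1 and Corollary 1(a), at a fixed power ratio, adaptation increases the joint-secrecy sum capacity by at least

$$\log\Biggl(1+\sqrt{\frac{\min\{P_1,P_2\}}{\max\{P_1,P_2\}}}\Biggr)-o(1).$$

For equal powers, this is one bit per real channel use. By Remark 1, the key-exchange region of [8] recovers none of this gain. The equality of maximum sum rates found in [11] for two one-sided inner bounds therefore has no counterpart for joint-secrecy capacities in this model.

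The difference lies in what the users hold in common. In key exchange, they share decoded codewords. The artificial noise that hides these codewords from a noiseless eavesdropper also interferes with the intended receiver. In construction II, they share the received signals. Each receiver's own noise then separates the shared variable from Eve's observation, at no further cost in mutual information.

## VI. Conclusion

For the Gaussian TW-WC with independent noises and an unknown $k$-antenna eavesdropper, either norm-bounded or noiseless, we determined the secret-key capacity with public discussion at all powers. Without public discussion, the same value is the high-power joint-secrecy sum capacity up to a vanishing term. The high-power one-sided secrecy capacity is $\min\{C_1,C_{\rm K}\}-o(1)$ whenever $r_2\ne k$.

We have not determined the exact finite-power region without public discussion. For one-sided secrecy with $r_2=k$, which includes the case in which all three parties have one antenna, Theorem 3 gives the high-power capacity only to within a constant.

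## Appendix A: Proof of Lemma 1

Let $\gamma<\infty$. Write $G=\gamma BV^{\mathsf T}$, where $V$ is $m\times k$ with orthonormal columns and $\|B\|\le1$. Then $Z_G$ can be simulated from $Z'=\gamma V^{\mathsf T}U+\tilde N_0$ by applying $B$ and adding noise of covariance $I-BB^{\mathsf T}$. It suffices to bound $I(W;Z')$.

Define the diagonal matrices

$$D=\operatorname{diag}(1+\gamma^2p_j),\qquad D'=\operatorname{diag}\Bigl(1+\frac{\gamma^2p_j}{1+h_j^2p_j}\Bigr).$$

The covariance of $Z'$ is $V^{\mathsf T}DV$, and its covariance given $W$ is $V^{\mathsf T}D'V$. The matrix $O=D'^{1/2}V(V^{\mathsf T}D'V)^{-1/2}$ has orthonormal columns, and

$$I(W;Z')=\tfrac12\log\det\bigl(O^{\mathsf T}DD'^{-1}O\bigr).$$

By eigenvalue interlacing, this determinant is at most the product of the $k$ largest diagonal entries of $DD'^{-1}$. The $j$-th entry is $e^{2(c_j(p_j)-d_j(p_j))}$, which proves the claim.

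In the noiseless case, $Z_G$ is a function of $V^{\mathsf T}U$ for some such $V$. Let $\gamma\to\infty$ in the bound for $Z'/\gamma$, and use the lower semicontinuity of mutual information.

## Appendix B: Proof of Lemma 2

The variable $-\log P(\Theta\mid O)$ has finite exponential moments near zero, because $\mathbb E[1/P(\Theta\mid O)]$ is at most the alphabet size. Choose $\rho'$ strictly between $H(\Theta\mid O)$ and $\rho$. By the Chernoff bound, $\Theta^n$ belongs to the list $\{\theta^n:P(\theta^n\mid O^n)\ge e^{-n\rho'}\}$ except with exponentially small probability.

This list has at most $e^{n\rho'}$ members. For a uniformly random binary matrix with $\lfloor n\rho/\log2\rfloor$ rows, another member has the same syndrome with probability at most $2e^{-n(\rho-\rho')}$. Fix a matrix that does at least as well as the average, and delete its linearly dependent rows.

## Appendix C: Proof of Lemma 3

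Let $\nu$ be the alphabet size of $\Xi$, and put $H_*=\inf_GH(\Xi\mid Z_G)$. Choose $\eta>0$ with $3\eta<\delta$ and $\kappa<H_*-\rho-5\eta$.

Each $G_\ell$ is determined by Eve's earlier view, and the probing variables at time $\ell$ are independent of the past. Hence the posterior law factorizes:

$$P(\xi^n\mid\mathsf E)=\prod_{\ell=1}^nP_{G_\ell}(\xi_\ell\mid Z_\ell).$$

Put $\iota_\ell=-\log P_{G_\ell}(\Xi_\ell\mid Z_\ell)\ge0$. Given the past, its mean is at least $H_*$. Its second moment is at most $\nu$, since $x\log^2x\le1$ on $[0,1]$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

$$\mathbb E\bigl[e^{-\lambda\iota_\ell}\mid\text{past}\bigr]\le e^{-\lambda H_*+\lambda^2\nu/2}\qquad(\lambda>0).$$

Taking $\lambda=\eta/\nu$, we obtain

$$\Pr\bigl\{P(\Xi^n\mid\mathsf E)>e^{-n(H_*-\eta)}\bigr\}\le e^{-n\eta^2/(2\nu)}.$$

Also $\Pr\{P(F\mid\mathsf E)<e^{-n(\rho+\eta)}\}\le e^{-n\eta}$. Outside these two events,

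$$P(\Xi^n\mid\mathsf E,F)\le\frac{P(\Xi^n\mid\mathsf E)}{P(F\mid\mathsf E)}\le e^{-n(H_*-\rho-2\eta)}.$$

Redistribute the excess mass of the atoms that violate this bound, which is possible since $H_*\le\log\nu$. This changes the conditional law of $\Xi^n$ by an exponentially small amount on average.

Now apply the strong extractor with $\epsilon=e^{-n\eta}$. Its seed rate is at most $2\eta+o(1)<\delta$, and its output rate is at least $H_*-\rho-4\eta-o(1)>\kappa$. Truncate the output to rate $\kappa$. None of these choices depends on Eve's strategy.

## Appendix D: Proof of Lemma 4

(a) Quantize $W$ uniformly with step $\tau$. Within the cell containing $W$, the logarithm of the density of $W$ given $U$ differs from its value at $W$ by at most $\tau|N|+\tau^2/2$. The mean of this quantity is less than $\tau$. Hence

$$H(\widehat W\mid U)<h(N)+\log(1/\tau)+\tau<\log(1/\tau)+1.7.$$

Also $H(\widehat W)\ge h(W)+\log(1/\tau)$, so $I(U;\widehat W)>c-\tau$. Merging the cells outside a sufficiently large interval makes the range finite and preserves both bounds.

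(b) We have $2q\ge1+\tau\sqrt s\ge\tau\sqrt{1+s}$, which gives the first claim. The second is trivial if $q=1$. Otherwise, let $L'$ be the index of the interval containing $W/h$.

A boundary $x$ can separate $U$ from $W/h$ only if $|hU-hx|\le|N|$. This has probability at most $2\mathbb E|N|/\sqrt{2\pi s}\le1/\sqrt s$. There are $q-1\le\tau\sqrt s$ boundaries, so $\mathbb E|L-L'|\le\tau$. Comparing the law of $L-L'$ with the distribution $\tau^{|v|}(1-\tau)/(1+\tau)$ on the integers gives

$$H(L\mid W)\le H(L-L')\le\tau\log\frac1\tau+\log\frac{1+\tau}{1-\tau}\le\tau\log\frac1\tau+2.1\tau.$$

(c) We have

$$c-I(L;W)=I(U;W\mid L)\le\mathbb E\,\tfrac12\log\bigl(1+\operatorname{Var}(hU\mid L)\bigr).$$

On the range $|hU|\le\sqrt{2\beta s\log s}$, the density of $hU$ is at least $s^{-\beta}/\sqrt{2\pi s}$. Intervals inside this range have width $O(s^{-\beta})$ on the scale of $hU$, so they contribute $o(1)$.

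The remaining intervals have total probability $\zeta\le s^{-\beta}+2/q$. By Jensen's inequality, they contribute at most $\frac\zeta2\log(1+s/\zeta)=o(1)$. Thus $I(L;W)=c-o(1)$. The last claim follows from $H(L\mid W)=\log q-I(L;W)$.

## References

[1] C. E. Shannon, "Two-way communication channels," *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, vol. 1, pp. 611–644, 1961.

[2] T. S. Han, "A general coding scheme for the two-way channel," *IEEE Trans. Inf. Theory*, vol. 30, pp. 35–44, 1984.

[3] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, pp. 1355–1387, 1975.

[4] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, pp. 733–742, 1993.

[5] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, pp. 1121–1132, 1993.

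[6] T. F. Wong, M. Bloch, and J. M. Shea, "Secret sharing over fast-fading MIMO wiretap channels," *EURASIP J. Wireless Commun. Netw.*, 2009.

[7] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, vol. 54, pp. 2735–2751, 2008.

[8] A. El Gamal, O. O. Koyluoglu, M. Youssef, and H. El Gamal, "Achievable secrecy rate regions for the two-way wiretap channel," *IEEE Trans. Inf. Theory*, vol. 59, pp. 8099–8114, 2013.

[9] A. J. Pierrot and M. R. Bloch, "Strongly secure communications over the two-way wiretap channel," *IEEE Trans. Inf. Forensics Security*, vol. 6, pp. 595–605, 2011.

[10] X. He and A. Yener, "The role of feedback in two-way secure communications," arXiv:0911.4432, 2009.

[11] Y. Chen and M. Hayashi, "Two-way wiretap channel under mixed secrecy constraint," arXiv:2607.20172, 2026.

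[12] M. Hayashi and Y. Chen, "Adaptive coding for two-way wiretap channels with one-sided strong secrecy," arXiv:2609.13832, 2026.

[13] X. He and A. Yener, "MIMO wiretap channels with arbitrarily varying eavesdropper channel states," arXiv:1007.4801, 2010.

[14] X. He and A. Yener, "Gaussian two-way wiretap channel with an arbitrarily varying eavesdropper," *Proc. IEEE GLOBECOM Workshops*, 2011.

[15] X. He and A. Yener, "Secrecy when the eavesdropper controls its channel states," *Proc. IEEE Int. Symp. Inf. Theory*, 2011.

[16] R. F. Schaefer and S. Loyka, "The secrecy capacity of compound Gaussian MIMO wiretap channels," arXiv:1509.02182, 2015.

[17] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," arXiv:2009.14814.

[18] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, pp. 6760–6786, 2014.

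[19] M. Madiman, "On the entropy of sums," *Proc. IEEE Inf. Theory Workshop*, 2008.

[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[21] S. P. Vadhan, "Pseudorandomness," *Found. Trends Theor. Comput. Sci.*, vol. 7, pp. 1–336, 2012.
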